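# The Data-driven Multi-item Newsvendor Problem over Many Periods: When the Number of Items Does Not Matter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the data-driven newsvendor problem with $k$ items that share supply budgets over $T$ periods, where leftover stock and unmet demand carry over. Unit costs lie in $[1,\kappa]$. Demands have finite means and are independent across periods, but they may be unbounded and arbitrarily correlated across items.

With one shared budget, we prove that sample average approximation (SAA) is $(1+\varepsilon)$-optimal with high probability after $\tilde O(\kappa^2T^2/\varepsilon^2)$ samples per period, with no dependence on $k$. Independence of $k$ persists for any fixed number of budgets. If the number of budgets is unrestricted, SAA with worst-case tie-breaking can need $\Omega(k)$ samples. We give another algorithm that, for arbitrary compact convex supply sets, is $(1+\varepsilon)$-optimal in expectation after $O(\kappa^2T^2\varepsilon^{-2}\log(k\kappa T/\varepsilon))$ samples per period. This is optimal up to a constant factor when $\kappa(T-1)\ge4$, $\varepsilon\le1/300$ and $k\ge(\kappa T/\varepsilon)^{16}$.

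## 1 Introduction

An agent manages $k$ items over $T$ periods, starting with inventory $x_1=0$. In period $t$ she chooses a supply $q_t$ from a known nonempty compact convex set $B_t\subset\mathbb R^k_{\ge0}$. This raises her stock to $y_t=x_t+q_t$. She then sees a demand $d_t\in\mathbb R^k_{\ge0}$ and is left with $x_{t+1}=y_t-d_t$, where negative entries are backlogged. She pays

$$\ell(x_{t+1})=\sum_{i=1}^k b_i(d_{t,i}-y_{t,i})^++h_i(y_{t,i}-d_{t,i})^+ .$$

We scale the costs so that $1\le b_i,h_i\le\kappa$. The demands $d_t\sim\mathcal D_t$ are independent across periods and have finite means. Nothing else is assumed about them.

A policy $\pi$ chooses $q_t$ as a function of $d_1,\dots,d_{t-1}$. Its cost is $c(\pi)=\mathbb E\sum_t\ell(x_{t+1})$. The least possible cost is $c^*=V_1(0)$, where

$$V_{T+1}=0,\qquad F_t=\ell+V_{t+1},\qquad V_t(x)=\min_{q\in B_t}\ \mathbb E_{d\sim\mathcal D_t}F_t(x+q-d).\tag{1}$$

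We write $\pi^*$ for a policy that attains these minima in every state.

The agent does not know $\mathcal D_t$, but has independent samples $d_t^1,\dots,d_t^m$ from it. Replacing each $\mathcal D_t$ in (1) by its empirical distribution defines $\hat V_t$ and $\hat F_t$. An *SAA policy* is any policy that attains the empirical minima in every state.

We say that there are *$r$ budgets* if, for some sets $A_1,\dots,A_r$ covering $[k]$,

$$B_t=\Big\{q\ge0:\ \sum_{i\in A_a}q_i\le Q_{t,a}\ \text{ for }a=1,\dots,r\Big\}.$$

The case $T=r=1$ is the problem of de Raaij and Unneberg [6], who motivate it by the interplay of correlated demands and a shared budget. In a single period, however, the expected cost depends only on the marginal distributions. Correlation matters once stock carries over.

For example, take $k=2$, $T=3$, $b_i=1$, $h_i=2$, and one budget with values $1,3,0$. Let $d_1$ consist of two fair bits, let $d_2=(1,1)$, and let $d_3=0$. A first supply of total size $z$ leads to cost $1+z/2$ if the bits are always opposite, and to $2-z/2$ if they are always equal. So the agent should buy nothing in one case and exhaust her budget in the other.

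The optimal policy is thus a function of a $k$-dimensional state that depends on $k$-dimensional distributions. We ask whether the amount of data needed to learn it must grow with $k$.

### 1.1 Related Literature

Levi et al. [10] proved that, for a single item, a number of samples independent of the distribution yields $c(\hat\pi)\le(1+\varepsilon)c^*$. Cheung and Simchi-Levi [5] proved such a bound for SAA under a supply capacity, which is our case $k=1$. For bounded cost ratios, the two bounds are $O(T^5\log T/\varepsilon^2)$ and $O(T^6\log T/\varepsilon^2)$ samples per period; see the comparison in [22]. Xie et al. [22] and Qin et al. [17] give sharp additive bounds for one uncapacitated item with bounded demand.

For several items and one period, de Raaij and Unneberg [6] prove additive bounds, polynomial in $k$, for bounded demand. One of their proofs passes to a dual class of sets, and we take from it the idea of bounding a dual class. Carmel and Krauthgamer [4] give a dimension-free multiplicative guarantee for constrained $\ell_1$-medians, which is our case $T=1$, $b_i=h_i$. Shi et al. [20] study online learning for several items with a warehouse constraint and stationary demand.

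The general multistage sampling bounds of Shapiro [19] and of Swamy and Shmoys [21] grow polynomially with the dimension. In single-stage convex problems, regularization and stability can remove this dependence [3, 11, 18], while plain empirical minimization may fail [7]. We know of no earlier multiplicative guarantee for several coupled items and several periods with a sample size sublinear in $k$.

### 1.2 Results

In Section 2, we introduce our dual class. Its points are single units of stock, and its functions give the marginal cost of a unit under a system of shadow prices. The class has exponentially many parameters in $T$, but we show that its Rademacher complexity is polynomial in $T$ and free of $k$.

In Section 3, we deduce our main result (Theorem 5). With one budget,

$$O\Big(\frac{\kappa^2T^2}{\varepsilon^2}\ln^4\frac{2\kappa T}{\varepsilon\delta}\Big)$$

samples per period make every SAA policy $(1+\varepsilon)$-optimal with probability $1-\delta$. With $r$ budgets, $\tilde O(r^3\kappa^2T^4/\varepsilon^2)$ samples suffice. Neither bound involves $k$. For time-invariant costs, the first also lowers the $T^6$ of [5] to $T^2$, up to logarithms.

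In Section 4, we give an algorithm for arbitrary compact convex $B_t$. It is $(1+\varepsilon)$-optimal in expectation with $O(\kappa^2T^2\varepsilon^{-2}\ln(2k\kappa T/\varepsilon))$ samples per period (Theorem 9).

In Section 5, we show that with many budgets every algorithm needs $\Omega(\kappa^2T^2\varepsilon^{-2}\ln k)$ samples, provided that $\kappa(T-1)\ge4$, $\varepsilon\le1/300$ and $k\ge(\kappa T/\varepsilon)^{16}$ (Theorem 13). In this range Theorem 9 is optimal in all four parameters. We also show that SAA with many budgets and bad tie-breaking needs $\Omega(k)$ samples (Proposition 14).

These results concern the amount of data. Both algorithms solve convex programs with $O(km^{T-1})$ variables, and we claim no running time polynomial in $T$. We also leave open whether the factor $T^2$ is necessary for a single budget.

## 2 The Rademacher complexity of marginal costs

Throughout, $\|\cdot\|$ is the $\ell_1$-norm, $H=\kappa T$, and $C$ is an absolute constant that may change between occurrences. We have $\ell(x)\ge\|x\|$. By induction, $V_t,F_t,\hat V_t,\hat F_t$ are convex and $H$-Lipschitz.

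Let $\mu_t\ge0$ be a coordinatewise median of $\mathcal D_t$, and let $\sigma_t=\mathbb E\|d_t-\mu_t\|$. Under any policy, $y_t$ is independent of $d_t$, so $\sigma_t\le\mathbb E\|y_t-d_t\|$. Therefore

$$\sum_t\sigma_t\le c^*,\qquad\sum_t\mathbb E\|y_t-\mu_t\|\le2c(\pi).\tag{2}$$

In this section there are $r$ budgets and the sample is fixed. A *unit* is a pair $(i,s)\in[k]\times\mathbb R$, thought of as the stock of item $i$ at level $s$. For a function $g$ on units, write

$$\int_{x'}^xg=\sum_i\int_{x_i'}^{x_i}g(i,s)\,ds.$$

Let $\tau_d(i,s)=(i,s-d_i)$. Let $\ell'(i,s)$ be $h_i$ for $s\ge0$ and $-b_i$ for $s<0$. For $\lambda\in\mathbb R^r$, let $p_\lambda(i,s)=\sum_{a:\,i\in A_a}\lambda_a$.

**Definition 1** (Marginal cost classes)**.** Let $\mathcal G_{T+1}=\{0\}$. Let $\mathcal G_t$ consist of all functions

$$g=\max\Big\{-p_\lambda,\ \frac1m\sum_{j=1}^m(\ell'+g_j)\circ\tau_{d_t^j}\Big\},\qquad\lambda\in\mathbb R^r_{\ge0},\quad g_1,\dots,g_m\in\mathcal G_{t+1}.\tag{3}$$

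By induction, both $g$ and the average in (3) are at most $(T-t+1)\kappa$ in absolute value. Hence we may take $\lambda\in[0,H]^r$. The functions depend continuously on finitely many prices, so suprema over these classes are measurable.

The first lemma combines Lagrangian decomposition [1] with the single-unit view of inventory [14]. We use a separate price at every node of the scenario tree, so the relaxation is exact.

**Lemma 2.** *For all $x,x'$,* $\ |\hat F_t(x)-\hat F_t(x')|\le\sup_{g\in\mathcal G_{t+1}}\big|\int_{x'}^x(\ell'+g)\big|$.

*Proof.* The number $\hat V_{t+1}(x)$ is the value of a feasible, bounded linear program on the $m$-ary tree of sampled demands. Dualize the budgets, with multiplier at each node equal to the probability of the node times a price vector. Strong duality gives

$$\hat V_{t+1}(x)=\max_{\boldsymbol\lambda}\Big[\sum_iv_i^{\boldsymbol\lambda}(x_i)-Q(\boldsymbol\lambda)\Big].$$

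Here $Q(\boldsymbol\lambda)$ does not depend on $x$, and $v_i^{\boldsymbol\lambda}$ is the optimal cost of item $i$ alone when it can be bought without limit at the given prices.

At a node where item $i$ has price $p$, its recursion is $v(s)=\min_{q\ge0}[pq+w(s+q)]$. The convex function $w$ is the average over the children of the one-period cost plus the continuation cost. Since $v(s)=-ps+\min_{y\ge s}[py+w(y)]$, the right derivatives satisfy $v'=\max\{-p,w'\}$. This is (3).

Thus $(i,s)\mapsto(v_i^{\boldsymbol\lambda})'(s)$ belongs to $\mathcal G_{t+1}$. So $\hat F_t$ is a maximum of functions of the form $x\mapsto\text{const}+\int_0^x(\ell'+g)$, and the claim follows. $\square$

Let $\xi_1,\dots,\xi_n$ be independent uniform signs, and define

$$\mathrm{Rad}_n(\mathcal G)=\sup_{z_1,\dots,z_n}\ \mathbb E\sup_{g\in\mathcal G}\sum_l\xi_lg(z_l).$$

Put $\Gamma=1$ if $r=1$, and $\Gamma=rT$ otherwise.

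**Theorem 3.** *For all $t$ and $n$,* $\ \mathrm{Rad}_n(\mathcal G_t)\le8\Gamma H\sqrt{n\ln(2T)}$.

We remove one period at a time, as one does with the layers of a neural network [2]. The tool is the following contraction inequality.

**Lemma 4** (Meir and Zhang [12])**.** *Let $f_0,\dots,f_n$ be bounded real functions on a set $\Theta$, and let $\phi:\mathbb R\to\mathbb R$ be $1$-Lipschitz. Then*

$$\mathbb E\sup_\Theta\Big[f_0+\sum_l\xi_l\phi(f_l)\Big]\le\mathbb E\sup_\Theta\Big[f_0+\sum_l\xi_lf_l\Big].$$

*Proof of Theorem 3.* For each $t$ and $g\in\mathcal G_t$, fix a representation (3) with price $\lambda(g)\in[0,H]^r$. At time $T+1$ the price is $0$. Put

$$u_g=g+p_{\lambda(g)},\qquad\zeta(g)=\lambda(g)-\frac1m\sum_j\lambda(g_j).$$

The function $p_\lambda$ is linear in $\lambda$ and invariant under the shifts $\tau_d$. So (3) becomes

$$u_g=\Big(p_{\zeta(g)}+\frac1m\sum_j(\ell'+u_{g_j})\circ\tau_{d_t^j}\Big)^+.$$

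For a number $K\ge0$, define

$$\Psi_t=\sup_{z_1,\dots,z_n}\mathbb E\sup_{g\in\mathcal G_t}\Big[K\lambda_1(g)+\sum_l\xi_lu_g(z_l)\Big].$$

Then $\Psi_{T+1}=0$. Lemma 4 removes the positive part in $u_g$. The terms with $\ell'$ then do not depend on $g$ and have mean zero. Bounding the supremum of an average by the average of the suprema gives

$$\Psi_t\le\Psi_{t+1}+\sup_{z_1,\dots,z_n}\mathbb E\sup_{g\in\mathcal G_t}\Big[K\zeta_1(g)+\sum_l\xi_lp_{\zeta(g)}(z_l)\Big].\tag{4}$$

If $r>1$, take $K=0$. Since $\zeta(g)\in[-H,H]^r$, the last term of (4) is at most $rH\sqrt n$. Passing from $u_g$ back to $g$ costs this amount once more. Hence $\mathrm{Rad}_n(\mathcal G_t)\le(T+1)rH\sqrt n$, which suffices.

If $r=1$, we use that prices can be chosen to fall slowly. Take $\lambda(g)=(-\inf g)^+$. This number is at most the price in any representation of $g$, and $g\ge-\lambda(g)$. So substituting it in (3) leaves $g$ unchanged. Moreover $g\ge-\kappa-\frac1m\sum_j\lambda(g_j)$, and therefore

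$$-H\le\zeta(g)\le\kappa.$$

Let $X=\sum_l\xi_l$ and $K=\sqrt{2n\ln T}$. By Hoeffding's inequality,

$$\mathbb E(K+X)^-\le\int_K^\infty e^{-x^2/2n}\,dx\le2\sqrt n/T.$$

The last term of (4) is thus at most

$$\kappa\,\mathbb E(K+X)^++H\,\mathbb E(K+X)^-\le\kappa(K+3\sqrt n).$$

So $\Psi_t\le H(K+3\sqrt n)$. Finally,

$$\sum_l\xi_lg(z_l)=K\lambda(g)+\sum_l\xi_lu_g(z_l)-\lambda(g)(K+X).$$

Hence $\mathrm{Rad}_n(\mathcal G_t)\le\Psi_t+H\,\mathbb E(K+X)^-\le H(K+5\sqrt n)\le8H\sqrt{n\ln(2T)}$. $\square$

## 3 From marginal costs to policies: a bound independent of the number of items

In this section, we turn Theorem 3 into a guarantee for SAA.

**Theorem 5.** *Assume that there are $r$ budgets, and let $0<\varepsilon,\delta<1$. Suppose that*

$$m\ge C\,\frac{\kappa^2T^2}{\varepsilon^2}\,\ln^4\Big(\frac{2r\kappa T}{\varepsilon\delta}\Big)\cdot\begin{cases}1&\text{if }r=1,\\ r^3T^2&\text{if }r>1.\end{cases}$$

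*Then, with probability at least $1-\delta$, every SAA policy $\hat\pi$ satisfies $c(\hat\pi)\le(1+\varepsilon)c^*$.*

The proof needs a standard theorem and two lemmas.

**Theorem 6** (Theorem 3.3 in [13], rescaled and two-sided)**.** *Let $\mathcal F$ be a class of functions with values in $[-u,u]$, and let $d^1,\dots,d^m$ be i.i.d. With probability at least $1-\delta$,*

$$\sup_{f\in\mathcal F}\Big|\mathbb Ef-\frac1m\sum_jf(d^j)\Big|\le\frac2m\,\mathbb E_\xi\sup_{f\in\mathcal F}\sum_j\xi_jf(d^j)+6u\sqrt{\frac{\ln(4/\delta)}{2m}}.$$

Fix $t$ and the sample. Define

$$\mathrm{dist}(y,y')=\max_j|\hat F_t(y-d_t^j)-\hat F_t(y'-d_t^j)|,\qquad N_i=\sum_{u=1}^T\sum_{j=1}^m|d_{u,i}^j-\mu_{u,i}|.$$

To cover the stock vectors in this distance, we describe each one by a few random units, following Maurey's empirical method [15]. Counting such descriptions directly would cost a factor $\ln k$. We avoid this because the units affected by demand noise have small total length, and all other units fall into few types.

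**Lemma 7.** *Suppose that $R>0$ and $\sum_iN_i\le\beta R$. Let $M=2T\beta+(T+1)2^rm^2+1$. For each $1\le n\le m$, the ball $\{y:\|y-\mu_t\|\le R\}$ has a net with at most $2M^n$ points and* dist*-radius at most $C\Gamma HR\sqrt{\ln(2mT)/n}$.*

*Proof.* Let $\mathcal K=\{(\ell'+g)\circ\tau_{d_t^j}:g\in\mathcal G_{t+1},\ j\in[m]\}$. By Lemma 2,

$$\mathrm{dist}(y,y')\le\sup_{f\in\mathcal K}\Big|\int_{y'}^yf\Big|.$$

For fixed units $z_1,\dots,z_n$, the quantity $\sup_{f\in\mathcal K}|\sum_l\xi_lf(z_l)|$ is a maximum of $2m$ one-sided suprema. Each has mean at most $\mathrm{Rad}_n(\mathcal G_{t+1})$. By bounded differences, each is subgaussian with variance proxy $nH^2$. So Theorem 3 gives

$$\mathbb E\sup_{f\in\mathcal K}\Big|\sum_l\xi_lf(z_l)\Big|\le C\Gamma H\sqrt{n\ln(2mT)}.\tag{5}$$

*Step 1: types.* Call $(i,s)$ *noisy* if $|s-\sum_{v=t}^u\mu_{v,i}|\le N_i$ for some $u\in\{t,\dots,T\}$, and *quiet* otherwise. The noisy units have total length at most $2T\beta R$.

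The *type* of a quiet unit $(i,s)$ consists of:

- the set of $u\in\{t,\dots,T\}$ with $s>\sum_{v=t}^u\mu_{v,i}$, which is an initial segment;
- the set of budgets that contain $i$;
- the integers $\lceil mb_i/\kappa\rceil$ and $\lceil mh_i/\kappa\rceil$.

There are at most $(T+1)2^rm^2$ types.

Unfolding (3) expresses $f(i,s)$ through the prices of item $i$ and the numbers $\ell'(i,s-d_{t,i}^{j_t}-\dots-d_{u,i}^{j_u})$. For a quiet unit, the type determines the prices, and it determines which of these numbers equal $h_i$ and which equal $-b_i$. Averages and maxima do not increase errors, and there are at most $T$ levels. So every $f\in\mathcal K$ varies by at most $H/m$ within a type.

*Step 2: random descriptions.* For $y$ in the ball, let $P_y$ be the distribution with density $1/R$ on the units $(i,s)$ with $s$ between $\mu_{t,i}$ and $y_i$. Its remaining mass lies on a dummy point $*$. Put $\tilde f(i,s)=\operatorname{sign}(s-\mu_{t,i})f(i,s)$ and $\tilde f(*)=0$. Then $\int_{\mu_t}^yf=R\,\mathbb E_{P_y}\tilde f$.

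Obtain $P'_y$ by moving every quiet unit to a fixed representative of its type. The type determines the sign in $\tilde f$, so the expectation of $\tilde f$ changes by at most $H/m$.

Draw $z_1,\dots,z_n$ independently from $P'_y$. Bound (5) also holds for the functions $\tilde f$, since signs can be absorbed into the $\xi_l$ and dummy points can be dropped. By symmetrization and Markov's inequality, the event

$$E_y=\Big\{\sup_{f\in\mathcal K}\Big|\frac1n\sum_l\tilde f(z_l)-\frac1R\int_{\mu_t}^yf\Big|\le e_n\Big\},\qquad e_n=C\Gamma H\sqrt{\frac{\ln(2mT)}n},$$

has probability at least $1/2$.

*Step 3: counting.* Let $\nu$ have density $1/R$ on the noisy units, and mass one at each representative and at $*$. Its total mass is at most $M$, and $P'_y\le\nu$ for every $y$. Hence $\nu^{\otimes n}(E_y)\ge1/2$.

If $\mathrm{dist}(y,y')>2Re_n$, then $E_y$ and $E_{y'}$ are disjoint. So a set with all distances above $2Re_n$ has at most $2M^n$ points. A maximal such set is the required net. $\square$

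Define the sampling error of period $t$ as

$$\Delta_t(y)=\mathbb E_{d\sim\mathcal D_t}\hat F_t(y-d)-\frac1m\sum_j\hat F_t(y-d_t^j).$$

Under heavy tails this error need not be small. Only its increments will matter.

**Lemma 8.** *Assume $c^*>0$. Let $L=\ln(2mT/\delta)$ and $\eta=C\Gamma\sqrt r\,HL^2/\sqrt m$. With probability at least $1-\delta$, for all $t$ and all $y\in\mathbb R^k$,*

$$|\Delta_t(y)-\Delta_t(\mu_t)|\le\eta\,\big(\|y-\mu_t\|+c^*/T\big).$$

*Proof.* By (2) and Markov's inequality, the event $\mathcal E=\{\sum_iN_i\le2mc^*/\delta\}$ has probability at least $1-\delta/2$.

On $\mathcal E$, comparing $\hat F_t(y-d)$ with $\hat F_t(y-\mu_t)$ gives

$$|\Delta_t(y)|\le H\Big(\sigma_t+\frac1m\sum_j\|d_t^j-\mu_t\|\Big)\le3Hc^*/\delta$$

for every $y$. This proves the claim when $\|y-\mu_t\|\ge6\sqrt m\,c^*/\delta$.

For the other $y$, it suffices to treat $O(L)$ radii $R=2^ac^*/T$, $a=0,1,\dots$. For each $t$ and $R$, consider the class

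$$\mathcal F=\{d\mapsto\hat F_t(y-d)-\hat F_t(\mu_t-d):\|y-\mu_t\|\le R\}.$$

Its functions are bounded by $HR$. The class depends only on the samples of periods after $t$, so Theorem 6 applies conditionally on those samples. We apply it to all $O(TL)$ pairs $(t,R)$, with total failure probability $\delta/2$.

It remains to bound the Rademacher term on $\mathcal E$. Lemma 7 applies with $\beta=2mT/\delta$, so $\ln(2M)\le CrL$. It gives nets of radius $w/\sqrt n$, where $w=C\Gamma HR\sqrt L$. Chain from $\mu_t$ through the nets for $n=1,2,4,\dots,2^{\lfloor\log_2m\rfloor}$.

At level $n$ there are at most $(2M^n)^2$ links, each of length at most $3w/\sqrt n$. By the maximal inequality for finitely many subgaussian variables, this level contributes at most $Cw\sqrt{\ln(2M)/m}$. There are $O(L)$ levels, and the final remainder is at most $2w/\sqrt m$. Therefore

$$\sup_{\|y-\mu_t\|\le R}|\Delta_t(y)-\Delta_t(\mu_t)|\le C\Gamma\sqrt r\,HRL^2/\sqrt m.$$

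For a given $y$, the smallest radius that covers it satisfies $R\le2\|y-\mu_t\|+c^*/T$. $\square$

*Proof of Theorem 5.* If $c^*=0$, the demands are deterministic by (2), and SAA is exact. Otherwise fix a sample for which Lemma 8 holds. The assumption on $m$ gives $\eta\le\varepsilon/8$.

Run any policy $\pi$ on fresh true demands. By the definitions of $\hat V_t$ and $\Delta_t$,

$$\mathbb E\big[\ell(x_{t+1})+\hat V_{t+1}(x_{t+1})\big]\ge\mathbb E\big[\hat V_t(x_t)+\Delta_t(y_t)\big],$$

with equality for an SAA policy. Summing over $t$ gives

$$c(\pi)\ge\hat V_1(0)+\sum_t\mathbb E\Delta_t(y_t),$$

again with equality for $\hat\pi$. Subtract this relation for $\pi^*$ from the one for $\hat\pi$. The terms $\hat V_1(0)$ and $\Delta_t(\mu_t)$ cancel, and Lemma 8 and (2) yield

$$c(\hat\pi)-c^*\le\eta\,\big(2c(\hat\pi)+4c^*\big).$$

Thus $c(\hat\pi)\le\frac{1+\varepsilon/2}{1-\varepsilon/4}\,c^*\le(1+\varepsilon)c^*$. $\square$

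## 4 Learning algorithm for arbitrary supply constraints

We now drop the restriction on the number of budgets.

**Theorem 9.** *Let $B_1,\dots,B_T$ be any nonempty compact convex supply sets, and let $0<\varepsilon\le1$. There is an algorithm that uses*

$$O\Big(\frac{\kappa^2T^2}{\varepsilon^2}\ln\frac{2k\kappa T}{\varepsilon}\Big)$$

*samples per period and returns a policy with $\mathbb E\,c(\hat\pi)\le(1+\varepsilon)c^*$, where the expectation is over the sample.*

By Markov's inequality, the same order of samples gives a $(1+\varepsilon)$-optimal policy with any fixed confidence.

### 4.1 Derivation

We regularize the empirical problem to make it stable, as in [3, 18], using an entropy-like function similar to that of [8]. Stability does not say how to act after a history that is missing from the sample. We therefore insert each observed demand into the sample and solve again. This is a multi-period use of the leave-one-out principle [9].

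We aim for the factor $1+124\varepsilon$; rescaling $\varepsilon$ then gives the theorem. Set

$$n_0=\lceil4H\ln(2HT/\varepsilon)\rceil,\quad G=5kTn_0,\quad\Lambda=\ln(1+6HT^2G),\quad\alpha=\varepsilon/\Lambda,\quad m=\lceil H^2\Lambda/\varepsilon^2\rceil.$$

The algorithm uses $1+n_0+m$ samples per period. The first $1+n_0$ form the *pilot*, which sets the scale of the regularizer.

Let $\bar d_1,\dots,\bar d_T$ be the first pilot trajectory. Choose a plan $\bar q\in\prod_tB_t$ that minimizes

$$\bar c=\sum_t\|\bar x_{t+1}\|,\qquad\text{where }\ \bar x_{t+1}=\sum_{u\le t}(\bar q_u-\bar d_u).$$

Let $S$ be the largest distance, over all $t$, between $\bar d_t$ and another pilot sample of period $t$. Along any demand sequence, put

$$e_t=d_t-\bar d_t,\qquad\rho_t=\bar c+S+\sum_{u<t}\|e_u\|,\qquad v_t=y_t-\bar d_t.$$

Then $x_{t+1}=v_t-e_t$ and

$$v_t=\bar x_{t+1}+\sum_{u\le t}(q_u-\bar q_u)-\sum_{u<t}e_u.\tag{6}$$

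Call a policy *admissible* if $\|q_t-\bar q_t\|\le5HT\rho_t$ after every history. By (6), such a policy has $\|v_t\|\le6HT^2\rho_t$.

With $\theta_t=\rho_t/G$, define

$$R_t(v)=\sum_i\int_0^{|v_i|}\min\{\ln(1+w/\theta_t),\Lambda\}\,dw.$$

If $\rho_t=0$, then $v_t=0$. In that case we put $R_t=0$ and read $0/0$ as $0$ below.

The function $\alpha R_t$ is convex and $\varepsilon$-Lipschitz. On the ball $\|v\|\le6HT^2\rho_t$ the cap $\Lambda$ is inactive, so the Hessian of $R_t$ is diagonal with entries $1/(|v_i|+\theta_t)$. For $v,v'$ in this ball, Cauchy–Schwarz gives

$$R_t(v')-R_t(v)-\langle\nabla R_t(v),v'-v\rangle\ge\frac{\|v'-v\|^2}{2(\|v\|+\|v'\|+k\theta_t)}.\tag{7}$$

For a product distribution $P$ of demands, let

$$\Phi_P(\pi)=\mathbb E_P\sum_t\big[\ell(x_{t+1})+\alpha R_t(v_t)\big].$$

If $P$ has finite support, strict convexity makes the admissible minimizer unique on the histories in that support.

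**Algorithm 1** (Regularized SAA with replay)**.** Compute $\bar d,\bar q,\bar c,S$ from the pilot. Then, in each period $t$:

1. Let $P^t$ be the product of the empirical distributions of the current lists $d_u^1,\dots,d_u^m$, for $u\in[T]$.
2. Let $\pi^t$ be the admissible minimizer of $\Phi_{P^t}$, started at $x_1=0$.
3. Supply what $\pi^t$ supplies after the observed history $d_1,\dots,d_{t-1}$.
4. Observe $d_t$ and overwrite $d_t^1$ with it.

By Step 4, the observed history lies in the support of $P^t$. So Step 3 is well defined, and its supply lies in $B_t$. We define $P^{T+1}$ and $\pi^{T+1}$ in the same way after the last period.

### 4.2 Correctness of Algorithm 1

Call the pilot *good* if $\Pr_{d\sim\mathcal D_t}(\|d-\bar d_t\|>S)\le1/(4H)$ for all $t$. If this fails for $t$, then all $n_0$ pilot distances lie strictly below the lower $(1-1/(4H))$-quantile of $\|d-\bar d_t\|$. Hence

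$$\Pr(\text{the pilot is not good}\mid\bar d)\le T\big(1-\tfrac1{4H}\big)^{n_0}\le\frac{\varepsilon}{2H}.\tag{8}$$

**Lemma 10.** *If the pilot is good, then $\pi^*$ is admissible.*

*Proof.* Run $\pi^*$ on an arbitrary demand sequence. Let $a_t=V_t(x_t)-V_t(\bar x_t)$, so that $a_1=a_{T+1}=0$. Let $e=d-\bar d_t$ for a fresh $d\sim\mathcal D_t$. By (1),

$$a_t\ge\mathbb E_e\big[F_t(v_t-e)-F_t(\bar x_{t+1}-e)\big].$$

Replacing $e$ by $0$ changes the bracket by at most $2H\min\{\|e\|,\|v_t-\bar x_{t+1}\|\}$. For a good pilot, this has mean at most $2HS+\frac12\|v_t-\bar x_{t+1}\|$. Also,

$$F_t(v_t)-F_t(\bar x_{t+1})\ge\|v_t\|-\kappa\|\bar x_{t+1}\|+a_{t+1}-H\|e_t\|.$$

Summing over $t$ gives

$$\sum_t\|v_t\|\le(2\kappa+1)\bar c+4HTS+2H\sum_t\|e_t\|.$$

Given a history before period $t$, extend it by $e_u=0$ for $u\ge t$. This shows that $\sum_{u\le t}\|v_u\|\le4HT\rho_t$. With $v_0=e_0=0$, equation (6) gives

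$$q_t-\bar q_t=v_t-v_{t-1}-\bar x_{t+1}+\bar x_t+e_{t-1},$$

whose norm is at most $4HT\rho_t+\rho_t\le5HT\rho_t$. $\square$

The joint law of the pilot and $P^s$ does not depend on $s$. Neither, therefore, do the quantities

$$\bar\Phi=\mathbb E\,\Phi_{P^s}(\pi^s),\qquad W_u=\mathbb E\,\mathbb E_{P^s}\big[2\|v_u\|+k\theta_u\big],\qquad W=\sum_uW_u,$$

where $v_u$ is computed under $\pi^s$.

**Lemma 11.** *We have $\bar\Phi\le(1+4\varepsilon)c^*$ and $W\le15c^*$.*

*Proof.* Running $\pi^*$ on $\bar d$ gives a feasible plan, so $\mathbb E\bar c\le c^*$. By (2), we have $\sum_t\mathbb E\|e_t\|\le2c^*$ and $\mathbb ES\le2n_0c^*$. Thus $\mathbb E\rho_t\le5n_0c^*$ and $k\sum_t\mathbb E\theta_t\le c^*$.

Given the pilot, the mean of the random measure $P^s$ is $\mathcal D=\prod_t\mathcal D_t$. So the conditional mean of $\Phi_{P^s}(\pi^s)$ is at most $\Phi_{\mathcal D}(\pi)$ for every admissible $\pi$.

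For a good pilot, take $\pi^*$. Then $\Phi_{\mathcal D}(\pi^*)\le c^*+\varepsilon\sum_t\mathbb E_{\mathcal D}\|y_t-\bar d_t\|$. Since $\bar d_t$ is an independent copy of $d_t$, this bound has mean at most $(1+\varepsilon)c^*$.

For any other pilot, take the fixed plan $\bar q$. By (6),

$$\Phi_{\mathcal D}(\bar q)\le2H\Big(\bar c+\sum_t\mathbb E\big[\|e_t\|\mid\bar d\big]\Big).$$

This bound depends only on $\bar d$ and has mean at most $6Hc^*$. By (8), these pilots contribute at most $3\varepsilon c^*$. The first claim follows.

Finally, $\|v_t\|\le\ell(x_{t+1})+\|e_t\|$. So $W\le2\bar\Phi+4c^*+c^*\le15c^*$. $\square$

For $u\le s$, let $Y_u^s$ be the stock $y_u$ that $\pi^s$ reaches along the observed history. Let $D_{u,s}=\mathbb E\|Y_u^s-Y_u^{s+1}\|$ and $\gamma=4H/(\alpha m)$.

**Lemma 12.** *For every $s\in[T]$, we have $D_{s,s}\le\gamma W_s$ and $\sum_{u\le s}D_{u,s}\le\gamma W$.*

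*Proof.* The distributions $P^s$ and $P^{s+1}$ differ in one sample of period $s$. For a history $\mathbf h$ before period $s$, let $U(\mathbf h,y,d)$ be $\ell(y-d)$ plus the optimal regularized cost of the later periods, given $y_s=y$ and $d_s=d$. This function is the same for both distributions, and it is convex in $y$.

The admissible supplies and the functions $R_t$ depend only on past demands and the pilot. With later supplies held fixed, changing $y$ shifts all later stocks by the same vector. So $U$ is Lipschitz in $y$ with constant $T(\kappa+\varepsilon)\le2H$.

The first $s$ decision rules of $\pi^s$ minimize

$$J=\mathbb E_{\mathbf h}\Big[\sum_{u\le s}\alpha R_u(v_u)+\sum_{u<s}\ell(x_{u+1})+\frac1m\sum_jU(\mathbf h,y_s,d_s^j)\Big]$$

over a convex set. Those of $\pi^{s+1}$ minimize the function $J'$ in which $d_s$ replaces $d_s^1$. Write $v_u$ and $v_u'$ for the two solutions. Apply (7) and optimality to both $J$ and $J'$, and add the results:

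$$\begin{aligned}\alpha\sum_{u\le s}\mathbb E_{\mathbf h}\frac{\|v_u-v_u'\|^2}{\|v_u\|+\|v'_u\|+k\theta_u}&\le(J-J')(\pi^{s+1})-(J-J')(\pi^s)\\&\le\frac{4H}m\,\mathbb E_{\mathbf h}\|v_s-v_s'\|.\end{aligned}$$

Now condition on the pilot, the unordered updated lists of periods before $s$, the original lists of all other periods, and $d_s$. This determines $\pi^s$ and $\pi^{s+1}$. By exchangeability, the observed history then has the same law as $\mathbf h$. Hence $\mathbb E\,\mathbb E_{\mathbf h}\|v_u-v_u'\|=D_{u,s}$.

The denominator above has overall mean $W_u$. Taking expectations and using Cauchy–Schwarz gives

$$\sum_{u\le s}D_{u,s}^2/W_u\le\gamma D_{s,s}.$$

The term $u=s$ yields $D_{s,s}\le\gamma W_s$. A second use of Cauchy–Schwarz yields $\sum_uD_{u,s}\le(W\gamma^2W_s)^{1/2}\le\gamma W$. $\square$

*Proof of Theorem 9.* Let $y_t$ be the actual stock under Algorithm 1, so $y_1=Y_1^1$. In period $t$ the algorithm and $\pi^t$ use the same supply. Therefore $y_t-Y_t^t=y_{t-1}-Y_{t-1}^t$, and

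$$y_t-Y_t^{T+1}=\sum_{s<t}\big(Y_s^s-Y_s^{s+1}\big)+\sum_{s=t}^T\big(Y_t^s-Y_t^{s+1}\big).$$

By Lemma 12, $\sum_t\mathbb E\|y_t-Y_t^{T+1}\|\le2T\gamma W$.

Given the pilot and the final unordered lists, the observed trajectory has law $P^{T+1}$. So $\mathbb E\sum_t\ell(Y_t^{T+1}-d_t)\le\bar\Phi$. Since $\ell$ is $\kappa$-Lipschitz, Lemma 11 gives

$$\mathbb E\,c(\hat\pi)\le\bar\Phi+2H\gamma W\le\bar\Phi+8\varepsilon W\le(1+124\varepsilon)c^*.\qquad\square$$

## 5 Lower bounds

In both constructions below, there is no demand and no supply after period 2. A shortage at the end of period 2 is therefore paid for $T-1$ times. We list only the budgets that matter in each period and give the others very large values. We write $q(A)=\sum_{i\in A}q_i$.

### 5.1 Every algorithm

**Theorem 13.** *Let $\kappa(T-1)\ge4$, $0<\varepsilon\le1/300$ and $k\ge(\kappa T/\varepsilon)^{16}$. There are costs and at most $k$ budgets for which any algorithm that guarantees $\mathbb E\,c(\hat\pi)\le(1+\varepsilon)c^*$ for all demand distributions needs*

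$$\Omega\Big(\frac{\kappa^2T^2}{\varepsilon^2}\ln k\Big)$$

*samples per period. The same holds for a guarantee with probability at least $3/4$.*

*Proof.* We hide a sparse vector that the first supply has to match. The information estimate is of the kind used in sparse recovery [16]. Let $b_i=\kappa$ and $h_i=1$, and put

$$s=\Big\lfloor\Big(\frac H{1200\varepsilon}\Big)^2\Big\rfloor\ge1,\qquad N=\lfloor k^{1/8}\rfloor\ge16,\qquad n=sN,\qquad\eta=\frac1{112\sqrt s}.$$

*Items.* There are $n$ *choice items*, arranged in $s$ blocks of size $N$. Let $\Omega$ be the set of polynomials of degree at most $3$ over the field of size $2^{\lceil\log_2n\rceil}$. Let $a(\omega)\in\{0,1\}^n$ list the first bits of the values of $\omega$ at $n$ fixed distinct points. For uniform $\omega$, these bits are fair and $4$-wise independent.

There are $2^p=2|\Omega|$ *signal items*, indexed by $\mathbb F_2^p$, and one further item $0$. This uses at most $n+32n^4+1\le k$ items. Any others have no demand and no supply.

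Assign distinct nonzero vectors $u_\omega\in\mathbb F_2^p$ to the elements of $\Omega$. For $\beta\in\{0,1\}$, let $A(\omega,\beta)$ consist of item $0$, the choice items with $a_i(\omega)=1$, and the signal items $j$ with $\langle u_\omega,j\rangle=\beta$. Each such set contains half of the signal items. Sets with different indices share at most a quarter of them.

*Budgets.* Let the vector $z$ equal $1/s$ on choice items, $4/2^p$ on signal items, and $2$ on item $0$. In period 1, each block has budget $1/s$, and each other item $j$ has its own budget $z_j$. In period 2, the budgets are

$$q(A(\omega,\beta))\le\|a(\omega)\|/s+2+\eta\qquad\text{for all }\omega,\beta.$$

There are at most $k$ budgets in total.

*Demands.* Choose one item uniformly and independently from each block. Let $\theta\in\mathbb R^n$ equal $1/s$ on the chosen items and $0$ elsewhere. This vector is the unknown parameter.

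To draw $d_1$, choose $\omega$, $\beta$ and $\zeta\in[0,\eta]$ uniformly and independently, and write $A=A(\omega,\beta)$. Each signal item in $A$ has demand $4/2^p$. Item $0$ has demand $\langle a(\omega),\theta\rangle+\zeta$. All other items have demand $0$. In period 2 the demand is $z$.

*The optimal cost.* Let $q^\circ$ equal $\theta$ on choice items and $z$ on the others. It is feasible in period 1, and $q^\circ\ge d_1$. The supply $d_1+z-q^\circ\ge0$ then brings the inventory to zero in period 2.

This second supply is feasible. Its total on $A$ is $\|a(\omega)\|/s+2+\zeta$, and its total on any other $A(\omega',\beta')$ is at most $\|a(\omega')\|/s+1+1+\eta$. Hence

$$c^*\le c^\circ:=\mathbb E\|q^\circ-d_1\|\le5.$$

*The cost of a wrong supply.* Let a policy $\pi$ start with supply $q$. Put $w=q^\circ-q$, and let $w'$ be its restriction to the choice items. The entries of $w'$ have nonnegative sum, and all other entries of $w$ are nonnegative.

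The budget on $A$ forces a shortage of at least $w(A)^+-\eta$ at the end of period 2. With $H'=\kappa(T-1)$, we obtain

$$c(\pi)\ge c^\circ-w([k])+H'\big(\mathbb E\,w(A)^+-\eta\big).$$

We bound $\mathbb E\,w(A)^+$ in two ways. First, $\mathbb E\,w(A)\ge w([k])/2\ge0$.

Second, $w(A)\ge X/2$ for $X=\langle2a(\omega)-\mathbf 1,w'\rangle$. By $4$-wise independence, $\mathbb EX=0$, $\mathbb EX^2=\|w'\|_2^2$ and $\mathbb EX^4\le3\|w'\|_2^4$. Hölder's inequality gives $\mathbb E|X|\ge\|w'\|_2/\sqrt3$. So $\mathbb E\,w(A)^+\ge\mathbb E|X|/4\ge\|w'\|_2/7$.

Averaging the two bounds and using $H'\ge4$ gives

$$c(\pi)-c^*\ge H'\big(\|w'\|_2/14-\eta\big).\tag{9}$$

*Information.* Given $\omega$, the variance of $\langle a(\omega),\theta\rangle$ is at most $1/(4s)$. The Gaussian maximizes entropy for a given variance. So the mutual information between $\theta$ and one sample is at most

$$\frac12\ln\Big(2\pi e\Big(\frac1{4s\eta^2}+\frac1{12}\Big)\Big)\le6.$$

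The samples are independent given $\theta$, and the blocks of $\theta$ are independent. Hence the informations that $m$ samples carry about the individual blocks sum to at most $6m$.

In each block, guess the item with the largest first supply. Let $J$ count the wrong guesses. If $m\le s\ln N/24$, Fano's inequality gives

$$\mathbb EJ\ge s\Big(1-\frac{6m/s+\ln2}{\ln N}\Big)\ge\frac s2.$$

As $J\le s$, it follows that $\Pr(J\ge s/4)\ge1/3$.

After a wrong guess, the chosen item has supply at most $1/(2s)$. So $\|w'\|_2\ge\sqrt J/(2s)\ge J/(2s^{3/2})$. Therefore $\|w'\|_2\ge1/(4\sqrt s)$ holds both in expectation and with probability at least $1/3$. In both senses, (9) gives

$$c(\hat\pi)-c^*\ge\frac{H'}{112\sqrt s}\ge\frac H{224\sqrt s}>5\varepsilon\ge\varepsilon c^*.$$

Each guarantee thus fails for some $\theta$ unless $m>s\ln N/24=\Omega(H^2\varepsilon^{-2}\ln k)$. $\square$

### 5.2 Sample average approximation

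Our last result shows that Algorithm 1 cannot be replaced by an arbitrary SAA policy. It realizes a construction of Feldman [7] by means of budgets.

**Proposition 14.** *Let $T\ge2$, $k=17n$ and $b_i=h_i=1$. There is an instance, with exponentially many budgets, in which every sample of size $m\le n/2$ admits an SAA policy with $c(\hat\pi)\ge\big(1+\frac{T-1}{16}\big)c^*$ and $c^*>0$.*

*Proof.* Assign to the sets $I\subseteq[n]$ words $w^I\in\{0,1\}^{8n}$ at pairwise Hamming distance at least $2n$. A greedy choice works, since by Hoeffding's inequality each word excludes at most an $e^{-n}$ fraction of all words.

There are $n$ signal items, and $16n$ choice items indexed by $(l,\beta)\in[8n]\times\{0,1\}$. In period 1, a uniformly random signal item has demand $1$. Signal items cannot be supplied in that period, and each pair $\{(l,0),(l,1)\}$ has budget $1/(8n)$.

In period 2, each choice item has demand $1/(8n)$, and the choice items have a joint budget of $1$. In addition, for all $I$ and all $j\in I$,

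$$q_j+\sum_lq_{(l,w^I_l)}\le7/4.$$

All demands not mentioned are zero.

A first supply of total size $z$ costs $1+z$ in period 1 and leaves a shortage of at least $1-z$ in period 2. So every policy costs at least $2$, under both the true and the empirical distribution. Supplying $1/(16n)$ of every choice item attains this bound, so $c^*=2$.

Let $I_0$ be the set of signal items that never occur in the sample. In period 1, supply $1/(8n)$ of each item $(l,1-w_l^{I_0})$. If $j$ occurs in the sample and $j\in I$, then $I\ne I_0$, so the items $(l,w^I_l)$ have total stock at least $1/4$. The inventory can therefore be brought to zero in period 2 after every sampled demand. So this first supply is empirically optimal.

With probability at least $1/2$, the true signal $j$ lies in $I_0$. The budget for $(I_0,j)$ then forces a shortage of $1/4$. The true cost is thus at least $2+(T-1)/8$. $\square$
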